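\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\wh}{\widehat}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Fewer rounds than clients: Recovering low-rank updates\\from secure aggregates}
\author{Claude}
\date{Autonomous unpublished manuscript}

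\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many rounds of secure aggregation with random participation reveal the individual client updates. In the standard model for this question each of $N$ clients repeats the same update, and the standard attack needs $N$ rounds. The update of a network layer, however, is a matrix and often has low rank. We show that the number of rounds is governed by an overlap number $\mu$, which measures how many of the clients' row or column spaces crowd into a common subspace. Fewer than $\mu$ rounds never suffice. With participation rate $p$, a polynomial-time algorithm recovers \emph{every} update from $\widetilde O(\mu+1/p)$ rounds. The updates need not be random or incoherent, and their conditioning enters the number of rounds only through logarithms. For smoothed rank-$r$ updates of size $d\times d$, the answer is $\widetilde\Theta(Nr/d+1/p)$ rounds. The algorithm brings the clients' subspaces into a balanced position while they are still unknown.
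\end{abstract}

\section{Introduction}

Federated learning relies on secure aggregation \citep{bonawitz} to hide the contribution of each client: in every round, the server learns only the sum of the participants' updates. This guarantee concerns one round at a time. Training takes many rounds, different clients take part in each, and sums over different sets can be compared with one another.

\citet{lam} and \citet{so} made this leak precise. Both consider updates that stay essentially fixed over a window of rounds, as happens when the model moves slowly or when the server keeps sending out the same model. The aggregates then form a linear system in the $N$ updates, which can be solved once the participation matrix has rank $N$. For unstructured updates nothing better is possible. This suggests that a system with far more clients than rounds is safe from such an attack.

Real updates have structure. The gradient of a fully connected layer on $r$ examples is a matrix of rank at most $r$, and so is the weight change produced by a rank-$r$ adapter. A family of $N$ such $d\times d$ matrices has about $2Nrd$ parameters, while each round discloses $d^2$ numbers. Counting parameters therefore leaves room for an attack with about $Nr/d$ rounds. The count cannot be the whole answer, because $N$ multiples of one rank-one matrix still need $N$ rounds. This leads to the question we study: \emph{for a given family of updates, how many rounds does it take to reveal them, and can the server find them efficiently?}

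We write the observation in round $t$ as
\begin{align}\label{eq:model}
Y_t=\sum_{i=1}^N a_{ti}G_i+Z_t,\qquad G_i\in\R^{d_1\times d_2},\quad a_{ti}\in\{0,1\},
\end{align}
where $G_i$ is the update of client $i$, the bit $a_{ti}$ records participation, and $Z_t$ accounts for rounding and small drift. We answer the question for every family $G=(G_1,\dots,G_N)$ in terms of one quantity, the overlap number. It is the largest value of $\sum_i\dim(\cV_i\cap\cE)/\dim\cE$ over subspaces $\cE$, where the $\cV_i$ are either the row spaces or the column spaces of the updates. We prove that this many rounds are necessary (Theorem~\ref{thm:lower}). Once every client has had time to participate, the same number suffices in polynomial time, up to logarithms of the size, conditioning and accuracy (Theorem~\ref{thm:main}).

The difficulty in the upper bound is that a small overlap number does not make the updates incoherent. They may all be strongly correlated, and the change of coordinates that would separate them depends on the subspaces we are trying to find. Our algorithm learns the coordinates and the updates together, one scale at a time.

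\paragraph{Notation}
We put $d=d_1+d_2$ from now on. The spectral and Euclidean norms are $\norm{\cdot}$, and for a family of matrices $\norm{G}_F^2=\sum_i\norm{G_i}_F^2$. The orthogonal projector onto $\cV$ is $\Pi_{\cV}$, and $\preceq$ is the positive semidefinite order. The letter $C$ and the symbol $\lesssim$ stand for absolute constants. For $A\succeq0$ we write
\[
f(A)=A(I+A)^{-1},
\]
a smooth substitute for the projector onto the eigenvalues of $A$ that exceed one.

\subsection{Related work}

The problem comes from the literature on privacy, and its mathematics is closest to tensor decomposition and low-rank recovery.

\subsubsection{Leakage from secure aggregation}

\citet{so} show that random selection of clients exposes the updates within a number of rounds linear in $N$, and they design selection rules that prevent this. \citet{lam} also reconstruct the participation matrix, using side information about how often clients take part. Both attacks invert that matrix and so need at least $N$ rounds. Other attacks let the server send different models to different clients \citep{pasquini}, which we do not allow. \citet{spear} use the low rank and sparsity of a ReLU layer's gradient to invert a single small batch, at a cost exponential in the batch size. In our setting the aggregates may have full rank.

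\subsubsection{Tensor decomposition and demixing}

Stacking the $Y_t$ gives a block term decomposition with one known factor. If the row spaces of the updates are linearly independent, and likewise the column spaces, it can be computed by eigenvalue methods; see \citet{domanov} for this and for weaker algebraic conditions. \citet{sorensen} study uniqueness for rank-one terms with a known factor. With all factors unknown, polynomial-time algorithms reach rank almost $d_1+d_2$ for generic components \citep{kmw}, and rank about $d^{3/2}$ for cubical tensors with random components \citep{mss}. With one known random factor, our result reaches rank $\widetilde\Omega(T\min(d_1,d_2))$ from $T$ slices when the other two factors are smoothed. This matches the parameter count up to logarithms. We know of no earlier polynomial-time guarantee that does so.

For diagonal updates, \eqref{eq:model} is compressed sensing in each coordinate \citep{candes}, and the overlap number is the sparsity. Results on demixing low-rank matrices \citep{mccoy,strohmer} pass each component through its own random linear operator. Here each component is only multiplied by a bit. Scalar measurements of this kind appear in \citet{boufounos}, where the subspaces are known.

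\subsubsection{Balancing subspaces}

Vectors that do not crowd into any subspace can be made isotropic by a linear map and normalization \citep{tyler,barthe,forster,hardt}. \citet{dvir} give a version for subspaces. Our Lemma~\ref{lem:balance} is a quantitative statement of this type, proved with the regularized Tyler iteration \citep[cf.][]{sun}. These works take the vectors or subspaces as input, whereas our algorithm sees only the sums \eqref{eq:model}. The use of fresh samples at each step follows \citet{gross}.

\section{Model}

We state the assumptions, define the overlap number, and show in Theorem~\ref{thm:lower} that it limits every estimator.

\subsection{Model}

There are $N\ge2$ clients, whose updates are fixed and not all zero. The server observes $Y_t$ and $(a_{ti})_{i\le N}$ for $t=1,\dots,T$.

\begin{enumerate}[label=(A\arabic*)]
\item\label{a1} Given the past, the bits $a_{t1},\dots,a_{tN}$ are independent Bernoulli variables with mean $p\in(0,1/2]$.
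\item\label{a2} $\norm{G_i}\le1$ and $\norm{Z_t}\le\zeta$. The matrix $Z_t$ may depend arbitrarily on the updates and on rounds $1,\dots,t$.
\end{enumerate}

The dimension of an intersection is not stable under perturbation. As in \citet{lee}, we replace it by a count of the large eigenvalues of a product of projectors. For $\delta\in[0,1)$, let $\dim_\delta(\cV,\cE)$ be the number of eigenvalues of $\Pi_\cV\Pi_\cE\Pi_\cV$ that are at least $1-\delta^2$. The eigenvectors give an orthogonal splitting $\cV=\cW\oplus\cW'$ with $\dim\cW=\dim_\delta(\cV,\cE)$ and
\begin{align}\label{eq:split}
\norm{\Pi_{\cE^\perp}w}\le\delta\norm{w}\ \text{ on }\cW,\qquad
\norm{\Pi_{\cE^\perp}w}\ge\delta\norm{w}\ \text{ on }\cW'.
\end{align}
In particular $\dim_0(\cV,\cE)=\dim(\cV\cap\cE)$. Define
\begin{align}\label{eq:mu}
\mu_\delta(\cV_1,\dots,\cV_N)=\max_{\cE\ne\{0\}}\ \frac{1}{\dim\cE}\sum_{i=1}^N\dim_\delta(\cV_i,\cE).
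\end{align}
The \emph{overlap number} $\mu_\delta(G)$ is the larger of the values of \eqref{eq:mu} for the row spaces and for the column spaces of the $G_i$. It lies between $1$ and $N$ and is nondecreasing in $\delta$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\alph*)]
\item For every $G$ there is $\delta_0\in(0,1/2]$ with $\mu_{\delta_0}(G)=\mu_0(G)$. For each $\delta$, every $G'$ that has the same ranks as $G$ and is close enough to it satisfies $\mu_\delta(G')\le\mu_\delta(G)$.
\item Suppose the subspaces can be divided into $g$ groups such that $\norm{\sum_iw_i}^2\ge c^2\sum_i\norm{w_i}^2$ whenever $w_i\in\cV_i$ and $i$ ranges over one group. Then $\mu_\delta(\cV_1,\dots,\cV_N)\le g$ for $\delta<c/\sqrt N$.
\end{enumerate}
\end{lemma}

For example, let $\cV_i$ be spanned by $e_0+e_i\in\R^{N+1}$, a model of data with a large common mean. The spectral measure of coherence $\norm{\sum_i\Pi_{\cV_i}}$ is at least $N/2$. Yet $\mu_\delta=1$ for all $\delta<1/\sqrt{2N}$.

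\subsection{Identifiability}

An estimator could guess one particular $G$ by luck, so we state the lower bound for small random changes to $G$. It holds even when $G$ itself is disclosed.

\begin{thm}[Necessary number of rounds]\label{thm:lower}
Fix $G$, $\delta\in[0,1)$ and $\tau>0$. There is a random family $G'$, independent of the participation bits, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $G'-G$ is $\tau$ times a standard Gaussian vector in a subspace that does not depend on $\tau$, and $\rank G_i'\le\rank G_i$ for all $i$.
\item There are perturbations with $\norm{Z_t}\le\delta\sqrt N\norm{G'-G}_F$ such that any estimator based on $T<\mu_\delta(G)$ aggregates of $G'$ satisfies, for every $\eps>0$,
\[
\E\norm{\wh G-G'}_F^2\ge\Big(1-\frac{T}{\mu_\delta(G)}\Big)\E\norm{G-G'}_F^2,
\qquad
\pr\Big[\max_i\norm{\wh G_i-G_i'}\le\eps\Big]\le\frac{\eps\sqrt N}{\tau}.
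\]
\end{enumerate}
\end{thm}

For $\delta=0$ the aggregates are exact. By Lemma~\ref{lem:basic}(a), the overlap number of $G'$ is at most that of $G$ with probability tending to one as $\tau\to0$.

There is also a simpler obstruction. If $T\le(\log N)/(4p)$, each client misses every round with probability $(1-p)^T\ge N^{-1/2}$. Some client is then never seen, with probability at least $1-e^{-\sqrt N}$. Recovery therefore requires $T\gtrsim\mu_0(G)+(\log N)/p$.

For typical low-rank updates the overlap number agrees with the parameter count. Let $d_0=\min(d_1,d_2)$ and $r\le d_0$. Call $G$ \emph{$\rho$-smoothed of rank $r$} if $G_i=\Phi_i\Psi_i^T$, where $\Phi_i\in\R^{d_1\times r}$ and $\Psi_i\in\R^{d_2\times r}$ are arbitrary matrices with entries in $[-1,1]$, to which independent $\mathcal N(0,\rho^2)$ entries have been added. Here $0<\rho\le1$.

\begin{cor}\label{cor:smooth}
Let $G$ be $\rho$-smoothed of rank $r$, let $\gamma\in(0,1/2]$, and put $\delta=(\rho\gamma/(Nd))^C$. With probability at least $1-\gamma$,
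\[
\max(1,Nr/d_0)\le\mu_0(G)\le\mu_\delta(G)\le1+2Nr/d_0
\quad\text{and}\quad\max_i\norm{G_i}\le 4Nrd/\gamma .
\]
\end{cor}

\section{Estimation}

We begin with the case of independent subspaces, where linear algebra is enough. We then describe the ideas needed in general. The estimator is defined formally in Section~\ref{sec:guarantees}, and all proofs are in the appendix.

\subsection{Intersecting row spaces}

\citet{lee} recover the columns of a mixing matrix by intersecting the column spaces of logarithmically many covariance matrices. Their argument carries over to independent clients. It even allows the updates to change between rounds and the participation bits to be hidden.

\begin{prop}\label{prop:indep}
Let $\cV_1,\dots,\cV_N$ be nonzero and linearly independent. Assume \ref{a1}, and let $Y_t$ be any matrices with $\row(Y_t)=\sum_{i:a_{ti}=1}\cV_i$. If $T=\lceil6(\log N)/p\rceil$, then with probability at least $1-1/N$ the minimal nonzero intersections of the spaces $\row(Y_t)$ are exactly the $\cV_i$. They can be listed in expected time polynomial in $N$, $d$ and $T$.
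\end{prop}

This method fails once the participants' ranks add up to more than the dimension, since then each $\row(Y_t)$ is typically the whole space. That is the regime of interest in the rest of the paper.

\subsection{Estimating one client}

Take the updates to be symmetric, and subtract pairs of rounds so that the coefficients have random signs. Averaging the aggregates against the signs of client $i$ gives $G_i$ plus interference from the other clients. If estimates $\wh G_j$ have already been subtracted, then $n$ rounds leave interference of size roughly
\[
\sqrt{\frac1n\Big\Vert\sum_j(G_j-\wh G_j)^2\Big\Vert}.
\]
We would like to keep only the part of this average that rises above the interference. It is not enough that each resulting error be small. The errors of different clients must also point in different directions, because together they form the interference at the next step. We ensure this with the iteration $P\mapsto f(BPB)$, where $B$ is a fresh noisy copy of $G_i$ each time. Directions that belong to $G_i$ survive the iteration, and directions created by noise decay geometrically.

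\subsection{Rebalancing the coordinates}

In coordinates $X_i=SG_iS^T$ where the interference is small, the procedure above leaves errors whose squares sum to at most about
\begin{align}\label{eq:M}
M=\sum_i f(X_i^2).
\end{align}
For a unit vector $v$, the number $v^TMv$ is a soft count of the clients that are visible in direction $v$. To improve the accuracy we have to enlarge $S$. Enlarging it uniformly could make $\norm M$ of order $N$, as in the example after Lemma~\ref{lem:basic}.

We therefore magnify the directions where $M$ is small and shrink those where it is large. Two facts make this work. First, $\norm M$ grows only by an additive amount at each stage. Second, if the overlap number is small, shrinking cannot offset magnification for long, and the error decreases geometrically in every direction.

\section{Statistical guarantees}\label{sec:guarantees}

This section defines the estimator, states the lemmas behind the two facts above, and derives the number of rounds.

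\subsection{Estimators}

The inputs are $\delta,\eps,\gamma\in(0,1/2]$ and a number $\mu$ with $\mu_\delta(G)\le\mu\le N$. Here $\eps$ is the target accuracy and $\gamma$ is the failure probability. With $C_*$ a large absolute constant, set
\begin{gather*}
\Lambda=\log\frac{Nd}{p\delta\eps\gamma},\qquad
m=\mu+\frac\Lambda p,\qquad
\kappa=2\Big(\frac{Nd}{\delta^2}\Big)^{\log_2d},\qquad
\lambda=\frac{\eps}{108\kappa},\\
\theta=10^6m,\qquad s=\lceil\log_2N\rceil,\qquad
J=\Big\lceil\log_2\frac{\sqrt N}{\lambda}\Big\rceil,\qquad
n=\lceil C_*m\Lambda^6\rceil .
\end{gather*}
Note that $m\ge4$, $s\lesssim\Lambda$ and $J\lesssim\Lambda^2$.

\paragraph{Symmetrization.}
Replace $G_i$ by the symmetric $d\times d$ matrix $\left(\begin{smallmatrix}0&G_i\\G_i^T&0\end{smallmatrix}\right)$, and do the same with $Y_t$ and $Z_t$. Spectral norms are unchanged. Group the rounds in consecutive pairs and put $b_{ti}=a_{2t-1,i}-a_{2t,i}$. These variables are independent and symmetric, and each is nonzero with probability $q=2p(1-p)\ge p$.

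\paragraph{Batches.}
The algorithm maintains an invertible matrix $S$ and symmetric estimates $\wh X_i$ of $X_i=SG_iS^T$. We write $R_i=X_i-\wh X_i$. A \emph{batch} consists of the next $n$ unused pairs of rounds. With $t$ ranging over the batch, the algorithm computes
\begin{gather*}
F_t=S(Y_{2t-1}-Y_{2t})S^T-\sum_jb_{tj}\wh X_j,\qquad n_i=\sum_tb_{ti}^2,\\
B_i=\wh X_i+\frac1{n_i}\sum_tb_{ti}F_t,\qquad K=\frac1{qn}\sum_tF_t^2 .
\end{gather*}
It stops and reports failure if some $n_i$ is zero. The matrix $B_i$ estimates $X_i$, and $K$ estimates $\sum_iR_i^2$.

\paragraph{Stages.}
Start with $S=N^{-1/4}I$ and $\wh X_i=0$, and run the following stage $J$ times.
\begin{enumerate}
\item Set $P_i=I$ for all $i$. Then, $s$ times, take a batch and replace each $P_i$ by $f(B_iP_iB_i)$.
\item Take a batch and replace each $\wh X_i$ by $B_i-(I-P_i)B_i(I-P_i)$.
\item Take a batch and form
\[
\wh M=\sum_if(\wh X_i^2)+K+\theta\lambda SS^T.
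\]
Let $H$ be the projector onto the eigenvectors of $\wh M$ with eigenvalue at least $\theta$, and let $D=\frac12H+2(I-H)$. Replace $S$ by $DS$ and each $\wh X_i$ by $D\wh X_iD$.
\end{enumerate}
The output $\wh G_i$ is the upper right block of $S^{-1}\wh X_iS^{-T}$. The last term of $\wh M$ stops the magnification before the perturbations $Z_t$ become visible.

\paragraph{Main result.}
Leaving out logarithms, our guarantee reads as follows.

\begin{thm}[Informal]
Under \ref{a1}--\ref{a2}, and with sufficiently precise aggregates, the estimator recovers all $N$ updates with high probability from $\widetilde O(\mu_\delta(G)+1/p)$ rounds.
\end{thm}

The proof has to deal with two issues.
\begin{enumerate}
\item The overlap number concerns intersections of subspaces, while the interference is governed by spectral norms. We must connect the two, and the algorithm does not know the coordinates in which they agree.
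\item All clients are estimated from the same rounds, so their errors are dependent. We need to bound the sum of their squares in the semidefinite order.
\end{enumerate}

\subsection{A key tool: Comparison with a balanced position}

For $\Sigma\succ0$ and a subspace $\cV$ with basis matrix $Q$, let $\Sigma_\cV=Q(Q^T\Sigma^{-1}Q)^{-1}Q^T$, with $\Sigma_{\{0\}}=0$. This is the shorted operator of \citet{anderson}. The formula shows that $\Sigma\mapsto\Sigma_\cV$ is continuous, monotone for $\preceq$, and homogeneous of degree one. It also shows that
\begin{align}\label{eq:short}
S\,\Sigma_\cV\,S^T=\Pi_{S\cV}\qquad\text{when }\Sigma=S^{-1}S^{-T}.
\end{align}
Let $\cT(\Sigma)=\sum_i\Sigma_{\cV_i}$, where $\cV_i$ is the range of the symmetrized $G_i$.

\begin{lemma}[Balanced position]\label{lem:balance}
There is a matrix $\Sigma_*$ with $I\preceq\Sigma_*\preceq\kappa I$ and $\cT(\Sigma_*)\preceq6\mu\Sigma_*$.
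\end{lemma}

The algorithm never computes $\Sigma_*$. We use it only for comparison: by monotonicity, $\Sigma\preceq c\Sigma_*$ implies $\cT(\Sigma)\preceq6\mu c\Sigma_*$. This addresses the first issue.

For the second, put
\[
\omega=625\,\theta J,\qquad\sigma^2=10^4\omega,\qquad\eta=\min\Big(\frac1{4s},\sqrt{\frac m\omega}\Big).
\]
Write $\Delta_i=B_i-X_i$, and let $P_i$ and $R_i$ have their values at the start of a batch. We call the batch \emph{good} if
\begin{gather}
\max_i\norm{\Delta_i}\le\eta,\qquad
\Big\Vert\sum_i\Delta_iP_i\Delta_i\Big\Vert\le\eta^2\Big(\Big\Vert\sum_iP_i\Big\Vert+m\Big),\label{eq:good1}\\
K\preceq4\sum_iR_i^2+mI,\qquad\sum_iR_i^2\preceq4K+mI.\label{eq:good2}
\end{gather}
We need the following condition on precision, which always holds for exact aggregates.
\begin{enumerate}[label=(A\arabic*),start=3]
\item\label{a3} $\zeta\le\eps/(C_*\kappa\Lambda)$.
\end{enumerate}

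\begin{lemma}[Batches are good]\label{lem:batch}
Assume \ref{a1}--\ref{a3}. Suppose that at the start of a batch
\begin{align}\label{eq:state}
\max_i\norm{R_i}\le12,\qquad\Big\Vert\sum_iR_i^2\Big\Vert\le\sigma^2,\qquad\lambda\norm S^2\le6 .
\end{align}
Then, given the past, the batch is good with probability at least $1-\gamma/(J(s+2))$.
\end{lemma}

The rest of the analysis is deterministic. Recall the matrix $M$ from \eqref{eq:M}.

\begin{lemma}[Denoising]\label{lem:denoise}
Suppose that $\norm M\le\omega$ and that the batches in steps 1 and 2 are good. Then after step 2,
\[
\max_i\norm{R_i}\le3\qquad\text{and}\qquad\sum_iR_i^2\preceq255\,(M+mI).
\]
\end{lemma}

\begin{lemma}[Rebalancing]\label{lem:rebalance}
Suppose in addition that the batch in step 3 is good. Let $\Sigma=S^{-1}S^{-T}$, and let primes denote values after step 3. Then:
\begin{enumerate}[label=(\alph*)]
\item $\norm{M'}\le\norm M+624\,\theta$;
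\item $\lambda\norm{S'}^2\le\frac14\lambda\norm S^2+4$;
\item if $\Sigma\preceq c\Sigma_*$, then $\Sigma'\preceq(c/2+4\lambda)\Sigma_*$.
\end{enumerate}
\end{lemma}

\subsection{Finite-sample rates}

An induction over the stages combines these lemmas into our main theorem.

\begin{thm}[Sufficient number of rounds]\label{thm:main}
Assume \ref{a1}--\ref{a3} and $\mu_\delta(G)\le\mu\le N$. The estimator uses
\[
T\lesssim\Big(\mu+\frac\Lambda p\Big)\Lambda^9,\qquad\Lambda=\log\frac{Nd}{p\delta\eps\gamma},
\]
rounds. With probability at least $1-\gamma$, it returns matrices with $\max_i\norm{\wh G_i-G_i}\le\eps$. It performs $\mathrm{poly}(N,d,T)$ arithmetic operations and $J$ symmetric eigendecompositions.
\end{thm}

Together with the lower bounds of Section 2, this determines the number of rounds. Part (a) below takes $\delta=\delta_0$ from Lemma~\ref{lem:basic}. Part (b) takes $\delta$ from Corollary~\ref{cor:smooth} and rescales the updates by the norm bound given there.

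\begin{cor}
Assume \ref{a1} and exact aggregates.
\begin{enumerate}[label=(\alph*)]
\item For every $G$ with $\norm{G_i}\le1$, the number of rounds needed for recovery near $G$, in the sense of Theorem~\ref{thm:lower}, is $\mu_0(G)+1/p$, up to a power of $\log(Nd/(p\delta_0\eps\gamma))$.
\item For $\rho$-smoothed updates of rank $r$, with probability at least $1-\gamma$ this number is $Nr/d_0+1/p$, up to a power of $\log(Nd/(p\rho\eps\gamma))$.
\end{enumerate}
In both cases the upper bound is attained in polynomial time.
\end{cor}

\begin{remark}
The resolution $\delta$ reflects the precision of the data. Theorem~\ref{thm:lower} shows that $\mu_\delta(G)$ rounds are needed once the aggregates have errors of relative size $\delta\sqrt N$. Condition \ref{a3} asks for $O(\Lambda^2)$ bits of precision, and its dependence on $\delta$ is $O(\log d\cdot\log(1/\delta))$ bits. The estimator needs neither the ranks of the updates nor a lower bound on their nonzero singular values.
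\end{remark}

\section{Discussion}

With repeated updates and random participation, the time for which secure aggregation hides low-rank updates is set by how much the clients' subspaces overlap. A large population helps only to the extent that it raises this overlap. Correlation between clients does little, because the server can remove it while it learns the updates.

The result has limits. We have not optimized the constants or the power of the logarithm, and the theorem is not a claim about a practical attack. The main algorithm needs the participation bits and tolerates only small drift. Proposition~\ref{prop:indep} drops both requirements, but only for independent subspaces. The lower bound is also not a privacy guarantee: it leaves some directions undetermined, but a server that knows how the gradients were produced may learn more. It would be interesting to know whether $O((\mu+1/p)\log(Nd))$ exact rounds suffice, with no dependence on conditioning.

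\appendix

\section{Proofs for Sections 2 and 3}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) Let $\delta_k\to\delta$ and $\cV_i^k\to\cV_i$, and let $\cE_k$ attain the maximum in \eqref{eq:mu} for the $k$th family. Any subsequence has a further subsequence along which the $\cE_k$ have the same dimension and converge to some $\cE$. Eigenvalues are continuous and the threshold condition is closed, so along it $\dim_\delta(\cV_i,\cE)\ge\limsup_k\dim_{\delta_k}(\cV_i^k,\cE_k)$. Hence \eqref{eq:mu} is upper semicontinuous in $\delta$ and the subspaces jointly. It takes finitely many values and is nondecreasing in $\delta$. Both claims follow, because row and column spaces are continuous on matrices of fixed rank.

(b) Fix $\cE$ and take $\cW_i\subseteq\cV_i$ from \eqref{eq:split}. Suppose the dimensions of the $\cW_i$ in one group sum to more than $\dim\cE$. Then there are $w_i\in\cW_i$, not all zero, with $\Pi_\cE\sum_iw_i=0$. This gives $\norm{\sum_iw_i}\le\delta\sum_i\norm{w_i}\le\delta\sqrt N(\sum_i\norm{w_i}^2)^{1/2}$, a contradiction. So each group contributes at most $\dim\cE$.
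\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
After transposing if necessary, $\mu_\delta(G)$ is attained by the row spaces at some $\cE$. Take $\cW_i\subseteq\row(G_i)$ from \eqref{eq:split}. The product $\cW=\cW_1\times\dots\times\cW_N$ has dimension $\mu_\delta(G)\dim\cE$. Let $w=(w_i)$ be $\tau$ times a standard Gaussian vector in $\cW$. Fix a unit vector $u$ and set
\[
G_i'=G_i+uw_i^T,\qquad Z_t=-u\Big(\Pi_{\cE^\perp}\sum_ia_{ti}w_i\Big)^T .
\]
Then $\row(G_i')\subseteq\row(G_i)$, $\norm{G'-G}_F=\norm w$, and $\norm{Z_t}\le\delta\sqrt N\norm w$.

Condition on the participation bits. The aggregates depend on $w$ only through the $T$ vectors $\Pi_\cE\sum_ia_{ti}w_i$. This is a linear map whose kernel has dimension at least $(\mu_\delta(G)-T)\dim\cE>0$. The projection of $w$ onto the kernel is independent of the data.

Given an estimator, put $\wh w_i=(\wh G_i-G_i)^Tu$, so that $\norm{\wh w_i-w_i}\le\norm{\wh G_i-G_i'}$. By independence, $\E\norm{\wh w-w}^2\ge\tau^2(\mu_\delta(G)-T)\dim\cE$, which gives the first bound. For the second, let $x$ be a unit vector in the kernel. Accuracy $\eps$ forces $|\langle x,w\rangle-\langle x,\wh w\rangle|\le\eps\sqrt N$. The variable $\langle x,w\rangle$ is independent of $\wh w$ and has density at most $1/(\tau\sqrt{2\pi})$, so this event has probability at most $\eps\sqrt N/\tau$.
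\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Almost surely all factors have rank $r$, so $\col(G_i)=\col(\Phi_i)$ and $\row(G_i)=\col(\Psi_i)$. Taking $\cE=\R^{d_0}$ gives the lower bound.

Divide the clients into at most $1+2Nr/d_0$ groups of size at most $\lfloor d_0/r\rfloor$. Within each group, concatenate the $\Phi_i$ into one matrix and the $\Psi_i$ into another. These matrices have no more columns than rows. Given the other columns, each column is therefore within distance $x$ of their span with probability at most $x/\rho$. Take $x=\gamma\rho/(4Nr)$. With probability at least $1-\gamma/2$, all $2Nr$ distances exceed $x$, and then every concatenation has least singular value at least $x/\sqrt d$.

By Markov's inequality, with probability at least $1-\gamma/2$ all factors have Frobenius norm at most $y=\sqrt{4Nrd/\gamma}$. Hence $\norm{G_i}\le y^2$, and Lemma~\ref{lem:basic}(b) applies with $c=x/(y\sqrt d)$.
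\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:indep}]
By linear independence, the intersection of $\row(Y_t)$ over a nonempty set of rounds is the sum of the $\cV_i$ over the clients present in all of them. For $i\ne j$, the probability that no round contains $i$ without $j$ is at most $e^{-pT/2}\le N^{-3}$. Outside these events, the rounds that contain $i$ have intersection $\cV_i$. Every nonzero intersection contains some $\cV_i$, which proves the first claim.

The sets of rounds with nonzero intersection are closed under taking nonempty subsets, so they can be listed by adding one round at a time. Each consists of rounds attended by a common client. Their expected number is thus at most $N(1+p)^T\le2N^7$.
\end{proof}

\section{Proof of Lemma~\ref{lem:balance}}

The range of the symmetrized $G_i$ is the direct sum of its original column and row spaces. It suffices to treat these two families separately and take $\Sigma_*$ block diagonal. So let $\cV_i\subseteq\R^{d'}$ with $d'\le d$ and $\mu_\delta(\cV_1,\dots,\cV_N)\le\mu$.

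Define $\Sigma^{(0)}=I$ and $\Sigma^{(j+1)}=I+\cT(\Sigma^{(j)})/(6\mu)$. By monotonicity this sequence is nondecreasing. We will show that it is bounded by $\kappa I$. Its limit then satisfies $\Sigma_*=I+\cT(\Sigma_*)/(6\mu)$, which proves the lemma.

Let $\Sigma$ be one of the iterates, with eigenvalues $h_1\ge\dots\ge h_{d'}$, and let $\Pi_i$ be the projector onto $\Sigma^{-1/2}\cV_i$. Since $\Sigma$ is at most the next iterate, \eqref{eq:short} gives
\[
I\preceq\Sigma^{-1}+\frac1{6\mu}\sum_i\Pi_i .
\]
Suppose $h_k\ge2$, and let $\cF$ be spanned by the first $k$ eigenvectors. Taking the trace against $\Pi_\cF$ yields
\begin{align}\label{eq:trace}
\sum_i\tr(\Pi_\cF\Pi_i)\ge3\mu k .
\end{align}
The left side is at most $\sum_i\dim\cV_i\le\mu d'$, so $2k+1\le d'$.

Let $\cE$ be spanned by the first $2k$ eigenvectors, and split $\cV_i=\cW_i\oplus\cW_i'$ as in \eqref{eq:split}. For $w\in\cW_i'$,
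\[
\norm{\Pi_\cF\Sigma^{-1/2}w}^2\le\frac{\norm w^2}{h_k},\qquad
\norm{\Sigma^{-1/2}w}^2\ge\frac{\norm{\Pi_{\cE^\perp}w}^2}{h_{2k+1}}\ge\frac{\delta^2\norm w^2}{h_{2k+1}} .
\]
Extend an orthonormal basis of $\Sigma^{-1/2}\cW_i'$ to one of $\Sigma^{-1/2}\cV_i$. Computing the trace in this basis gives
\[
\tr(\Pi_\cF\Pi_i)\le\dim\cW_i+\frac{d\,h_{2k+1}}{\delta^2h_k}.
\]
By the definition of the overlap number, $\sum_i\dim\cW_i\le2\mu k$. With \eqref{eq:trace} and $\mu k\ge1$, we obtain $h_k\le(Nd/\delta^2)h_{2k+1}$.

Apply this with $k=1,3,7,\dots$ until an eigenvalue below $2$ is reached. This takes at most $\log_2d$ steps, so $h_1\le\kappa$. \qed

\section{Proof of Lemma~\ref{lem:batch}}

We use three standard results.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f1} \citep[Theorem 1.1]{tropp} If $W_j$ are independent $d\times d$ matrices with $0\preceq W_j\preceq cI$, then $\norm{\sum_jW_j}\le e^2\norm{\sum_j\E W_j}+c\ell$ with probability at least $1-de^{-\ell}$.
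\item\label{f2} \citep[Theorem 1.5]{tropp} For fixed $d\times d'$ matrices $W_j$ and independent random signs $\xi_j$, we have $\pr[\norm{\sum_j\xi_jW_j}\ge x]\le(d+d')e^{-x^2/(2v)}$, where $v=\max(\norm{\sum_jW_jW_j^T},\norm{\sum_jW_j^TW_j})$.
\item\label{f3} \citep[Theorem 8.11]{foucart} For fixed matrices $W_{jk}$, a convex function $\varphi$ and an independent copy $\xi'$ of the signs $\xi$, we have $\E\varphi(\sum_{j\ne k}\xi_j\xi_kW_{jk})\le\E\varphi(4\sum_{j,k}\xi_j'\xi_kW_{jk})$.
\end{enumerate}

\begin{lemma}\label{lem:chaos}
For $t\le n$ and $i\le N$, let $A_{ti}$ be symmetric $d\times d$ matrices, let $Q_{ti}$ be $d\times d'$ matrices with $d'\ge d$, and let $\xi_{ti}$ be independent random signs. Put
\[
\alpha^2=\max_t\Big\Vert\sum_jA_{tj}^2\Big\Vert,\qquad
\beta^2=\max\Big(\sum_t\Big\Vert\sum_iQ_{ti}Q_{ti}^T\Big\Vert,\ \Big\Vert\sum_{t,i}Q_{ti}^TQ_{ti}\Big\Vert\Big).
\]
If $\ell\ge\max(1,\log(n(d+d')))$, then $W=\sum_t\sum_{j\ne i}\xi_{tj}\xi_{ti}A_{tj}Q_{ti}$ satisfies $\norm W\le C\ell\alpha\beta$ with probability at least $1-e^{-\ell}$.
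\end{lemma}

\begin{proof}
Let $A_t'=\sum_j\xi_{tj}'A_{tj}$ and $y=\max_t\norm{A_t'}$. By \ref{f3}, $\E\norm W^\ell\le4^\ell\,\E\norm{\sum_{t,i}\xi_{ti}A_t'Q_{ti}}^\ell$. Given $\xi'$, the last sum has variance parameter $v\le y^2\beta^2$. Integrating the tail in \ref{f2} bounds its conditional $\ell$th moment by $(C\sqrt\ell\,y\beta)^\ell$. A union bound over $t$ in \ref{f2} similarly gives $\E y^\ell\le(C\sqrt\ell\,\alpha)^\ell$. Markov's inequality finishes the proof.
\end{proof}

We now prove Lemma~\ref{lem:batch}. Condition on the past, which fixes $S$, the $R_i$, and the matrices $0\preceq P_i\preceq I$. Put
\[
\ell=\log\frac{8nNdJ(s+2)}{\gamma},\quad
\bar\sigma^2=\sigma^2+\frac\ell q,\quad
\bar\pi=\Big\Vert\sum_iP_i\Big\Vert+\frac\ell q,\quad
\nu^2=\frac{\ell^2\bar\sigma^2}n,\quad z=2\norm S^2\zeta .
\]
Since $\mu\le N$, we have $\ell\lesssim\Lambda\log C_*$. Since $qn\ge C_*\Lambda^7$, we have $qn\ge8\ell$ for large $C_*$.

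\emph{Participation.} Write $b_{ti}=\chi_{ti}\xi_{ti}$, with Bernoulli variables $\chi_{ti}$ of mean $q$ and independent signs $\xi_{ti}$. By the scalar Chernoff bound and \ref{f1}, outside an event of probability $(2N+2nd)e^{-\ell}$ we have, for all $i$ and $t$,
\begin{align}\label{eq:chi}
\frac{qn}2\le n_i\le2qn,\qquad
\Big\Vert\sum_j\chi_{tj}R_j^2\Big\Vert\lesssim q\bar\sigma^2,\qquad
\Big\Vert\sum_j\chi_{tj}P_j\Big\Vert\lesssim q\bar\pi .
\end{align}
Condition on such a $\chi$. We have $F_t=\sum_jb_{tj}R_j+\widetilde Z_t$, where $\widetilde Z_t$ is symmetric and $\norm{\widetilde Z_t}\le z$. Therefore $\Delta_i=\Delta_i^0+\Delta_i^1$, with
\[
\Delta_i^0=\frac1{n_i}\sum_t\sum_{j\ne i}b_{ti}b_{tj}R_j,\qquad
\Delta_i^1=\frac1{n_i}\sum_tb_{ti}\widetilde Z_t .
\]

\emph{Interference.} Apply Lemma~\ref{lem:chaos} with $A_{tj}=\chi_{tj}R_j$, so that $\alpha^2\lesssim q\bar\sigma^2$, and with three choices of $Q_{ti}$.
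\begin{enumerate}
\item Fix $i_0$. Take $Q_{ti}=\chi_{ti}I/n_i$ for $i=i_0$, and zero otherwise. Then $W=\Delta_{i_0}^0$ and $\beta^2=1/n_{i_0}$, so $\norm{\Delta_{i_0}^0}\lesssim\nu$.
\item Take $Q_{ti}$ to be the $d\times Nd$ matrix whose $i$th block is $\chi_{ti}P_i^{1/2}/n_i$ and whose other blocks vanish. Then $WW^T=\sum_i\Delta_i^0P_i\Delta_i^0$. By \eqref{eq:chi}, the first term in $\beta^2$ is at most $C\bar\pi/(qn)$. The second is the norm of a block diagonal matrix with blocks $P_i/n_i$, which is at most $2/(qn)$. Hence $\norm{\sum_i\Delta_i^0P_i\Delta_i^0}\lesssim\nu^2\bar\pi$.
\item Take $Q_{ti}=\chi_{ti}R_i/(qn)$. Then $\beta^2\le\alpha^2/(q^2n)$, and
\[
K^0:=\frac1{qn}\sum_t\Big(\sum_jb_{tj}R_j\Big)^2=\sum_i\frac{n_i}{qn}R_i^2+W,\qquad\norm W\lesssim\frac{\ell\bar\sigma^2}{\sqrt n}.
\]
\end{enumerate}
These bounds fail with probability at most $(N+2)e^{-\ell}$. Including \eqref{eq:chi}, the total failure probability is at most $\gamma/(J(s+2))$.

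\emph{Perturbations.} The following bounds hold for every choice of the $\widetilde Z_t$. Clearly $\norm{\Delta_i^1}\le z$. By convexity, $\Delta_i^1P_i\Delta_i^1\preceq n_i^{-1}\sum_t\chi_{ti}\widetilde Z_tP_i\widetilde Z_t$, so \eqref{eq:chi} gives $\norm{\sum_i\Delta_i^1P_i\Delta_i^1}\lesssim z^2\bar\pi$. Finally, $K\preceq2K^0+(2z^2/q)I$ and $K^0\preceq2K+(2z^2/q)I$.

\emph{Conclusion.} We have shown that
\[
\norm{\Delta_i}\lesssim\nu+z,\qquad\Big\Vert\sum_i\Delta_iP_i\Delta_i\Big\Vert\lesssim(\nu^2+z^2)\bar\pi,
\]
and that \eqref{eq:good2} holds with $C(\ell\bar\sigma^2/\sqrt n+z^2/q)$ in place of $m$. The parameters satisfy $\sigma^2\lesssim m\Lambda^2$, $1/q\le m/\Lambda$ and $\eta\gtrsim1/\Lambda$. Also $z\le12\zeta/\lambda$ by \eqref{eq:state}. With \ref{a3}, this gives
\[
\nu^2\lesssim\frac{\log^3C_*}{C_*\Lambda^2},\qquad
z\lesssim\frac1{C_*\Lambda},\qquad
\bar\pi\lesssim\Big(\Big\Vert\sum_iP_i\Big\Vert+m\Big)\log C_*,\qquad
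\frac{\ell\bar\sigma^2}{\sqrt n}\lesssim\frac{m\log^2C_*}{\sqrt{C_*}} .
\]
None of the implied constants depends on $C_*$. So \eqref{eq:good1} and \eqref{eq:good2} hold when $C_*$ is large enough. \qed

\section{Proofs of Lemmas~\ref{lem:denoise} and \ref{lem:rebalance}}

\begin{lemma}\label{lem:f}
Let $A,A'\succeq0$.
\begin{enumerate}[label=(\alph*)]
\item If $A\preceq A'$, then $f(A)\preceq f(A')$.
\item If $U\succeq I$, then $f(UAU)\preceq Uf(A)U$.
\item For matrices $V,W$ of the same size,
\[
f\big((V+W)(V+W)^T\big)\preceq(2+4\norm W^2)f(VV^T)+4WW^T.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the identity $x^Tf(A)x=\min_y\,(y^TAy+\norm{x-y}^2)$. So does (b), since $\norm{x-y}\le\norm{Ux-Uy}$.

For (c), apply $f(L)\preceq L$ to $L=(I+A)^{-1/2}A'(I+A)^{-1/2}$ and conjugate by $(I+A)^{-1/2}$. Since $(I+A)^{-1}=I-f(A)$ and $f(A)^2\preceq f(A)$, we get
\[
f(A+A')-f(A)\preceq(I-f(A))A'(I-f(A))\preceq2A'+2\norm{A'}f(A).
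\]
Now take $A=VV^T$ and $A'=WW^T$. By (a), the left side of (c) is at most $f(2A+2A')\preceq2f(A+A')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:denoise}]
We drop the index $i$ when we treat a single client. Let $P^{(k)}$ be the value of $P$ after $k$ batches of step 1. Recall that $\eta\le1/(4s)\le1/4$ and $\eta^2\norm M\le m$.

\emph{The iteration keeps the large part of $X$.} Let $c_k=\norm{(I-P^{(k)})^{1/2}X}$, so that $c_0=0$. Let $B$ come from the next batch, and put $u=\max(1,c_k+\eta)$. Then $B(I-P^{(k)})B\preceq u^2I$, and so
\[
B^2\preceq BP^{(k)}B+u^2I\preceq u^2(I+BP^{(k)}B)=u^2(I-P^{(k+1)})^{-1}.
\]
Thus $\norm{(I-P^{(k+1)})^{1/2}B}\le u$ and $c_{k+1}\le u+\eta$. By induction, $c_s\le1+2s\eta\le3/2$.

Write $P=P^{(s)}$. We have $(I-P)^{1/2}(I+X^2)(I-P)^{1/2}\preceq4I$, which is equivalent to $I-P\preceq4(I+X^2)^{-1}$. Hence
\begin{align}\label{eq:capture}
X(I-P)X\preceq4f(X^2).
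\end{align}

\emph{The iteration removes the noise.} Apply Lemma~\ref{lem:f}(c) with $V=X(P^{(k)})^{1/2}$ and $W=\Delta(P^{(k)})^{1/2}$, and then apply part (a). This gives $P^{(k+1)}\preceq3f(X^2)+4\Delta P^{(k)}\Delta$. Put $\pi_k=\norm{\sum_iP_i^{(k)}}$. Summing over the clients and using \eqref{eq:good1},
\begin{align}\label{eq:rec}
\sum_iP_i^{(k+1)}\preceq3M+4\eta^2(\pi_k+m)I .
\end{align}
Since $\pi_0=N$ and $4\eta^2\le1/4$, induction gives $\pi_k\le4\norm M+m/3+4^{-k}N$. For $k\in\{s-1,s\}$ we have $4^{-k}N\le2\le2m/3$, and so
\[
\eta^2(\pi_k+m)\le\eta^2(4\norm M+2m)\le5m.
\]
By \eqref{eq:rec}, $\sum_iP_i\preceq3M+20mI$. By \eqref{eq:good1}, the batch in step 2 satisfies $\sum_i\Delta_iP_i\Delta_i\preceq5mI$.

\emph{The new residual.} Let $B=X+\Delta$ come from step 2. Then $\norm{B(I-P)}\le c_s+\eta\le2$, and
\[
R=(I-P)B(I-P)-\Delta=X(I-P)-\Delta P-PB(I-P).
\]
The first expression gives $\norm R\le3$. The second, together with \eqref{eq:capture}, gives
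\[
R^2=RR^T\preceq3\big(X(I-P)^2X+\Delta P^2\Delta+4P^2\big)\preceq12f(X^2)+3\Delta P\Delta+12P .
\]
Summing over the clients yields $\sum_iR_i^2\preceq48M+255mI$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rebalance}]
Since $\norm{R_i}\le3$, Lemma~\ref{lem:f}(c) gives $f(X_i^2)\preceq38f(\wh X_i^2)+4R_i^2$. The same holds with $X_i$ and $\wh X_i$ exchanged. Combining these with \eqref{eq:good2} and Lemma~\ref{lem:denoise}, we obtain
\begin{align}\label{eq:sandwich}
M\preceq38\wh M+4mI,\qquad
\theta\lambda SS^T\preceq\wh M\preceq2100(M+mI)+\theta\lambda SS^T .
\end{align}
Write $\bar H=I-H$, so that $\norm{\bar H\wh M\bar H}\le\theta$. For $A\succeq0$ and $U=xH+y\bar H$,
\begin{align}\label{eq:block}
\norm{UAU}=\norm{A^{1/2}U^2A^{1/2}}\le x^2\norm A+y^2\norm{\bar HA\bar H}.
\end{align}

(a) Let $U=2D=H+4\bar H\succeq I$. Since $D^2\preceq4I$, we have $(DX_iD)^2\preceq UX_i^2U$. Parts (a) and (b) of Lemma~\ref{lem:f} then give $M'\preceq UMU$. By \eqref{eq:sandwich}, $\norm{\bar HM\bar H}\le38\theta+4m\le39\theta$. So \eqref{eq:block} gives $\norm{M'}\le\norm M+16\cdot39\,\theta$.

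(b) Apply \eqref{eq:block} with $A=\lambda SS^T$ and $U=D$. By \eqref{eq:sandwich}, $\norm{\bar HA\bar H}\le1$.

(c) The range of $X_i$ is $S\cV_i$, so $f(X_i^2)\preceq\Pi_{S\cV_i}$. By \eqref{eq:short}, $S^{-1}MS^{-T}\preceq\cT(\Sigma)$. Also $D^{-2}=4H+\frac14\bar H\preceq\frac14I+4\wh M/\theta$. With \eqref{eq:sandwich},
\[
\Sigma'=S^{-1}D^{-2}S^{-T}\preceq\frac14\Sigma+\frac{8400}{\theta}\big(\cT(\Sigma)+m\Sigma\big)+4\lambda I .
\]
If $\Sigma\preceq c\Sigma_*$, then $\cT(\Sigma)\preceq6mc\Sigma_*$ by monotonicity and Lemma~\ref{lem:balance}. The middle term is therefore at most $0.06\,c\Sigma_*$. Since $I\preceq\Sigma_*$, the claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We claim that, as long as all batches have been good, the state after $j$ stages satisfies \eqref{eq:state} together with
\[
\norm M\le1+624\,\theta j,\qquad S^{-1}S^{-T}\preceq\big(2^{-j}\sqrt N+8\lambda\big)\Sigma_* .
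\]
For $j=0$ we have $R_i=X_i=G_i/\sqrt N$, so $\norm M\le\norm{\sum_iX_i^2}\le1$. Also $S^{-1}S^{-T}=\sqrt N\,I$ and $\lambda\norm S^2\le1$. The claim therefore holds at the start.

Suppose it holds for some $j<J$. Then $\norm M\le\omega$. Neither $S$ nor the $R_i$ change before the end of step 2, so \eqref{eq:state} holds at the start of every batch in steps 1 and 2. If these batches are good, Lemma~\ref{lem:denoise} gives $\norm{R_i}\le3$ and $\norm{\sum_iR_i^2}\le510\,\omega$. So \eqref{eq:state} also holds at the start of the batch in step 3.

Step 3 replaces $R_i$ by $DR_iD$, where $\norm D\le2$. Afterwards $\norm{R_i}\le12$ and $\norm{\sum_iR_i^2}\le16\cdot510\,\omega\le\sigma^2$. If the batch in step 3 is good, the three parts of Lemma~\ref{lem:rebalance} give the remaining three bounds. This proves the claim for $j+1$.

Every batch that is preceded only by good batches thus starts from a state satisfying \eqref{eq:state}. By Lemma~\ref{lem:batch} and a union bound, all $J(s+2)$ batches are good with probability at least $1-\gamma$. On this event the final state has $\norm{S^{-1}}^2\le9\lambda\kappa$, and so
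\[
\norm{\wh G_i-G_i}\le\norm{S^{-1}R_iS^{-T}}\le12\cdot9\lambda\kappa=\eps .
\]
The number of rounds is $2nJ(s+2)\lesssim m\Lambda^9$. Apart from one eigendecomposition per stage, the algorithm only adds, multiplies and inverts $d\times d$ matrices. \qed

\begin{thebibliography}{99}\small

\bibitem[Anderson(1971)]{anderson} W.~N. Anderson, Jr. Shorted operators. \emph{SIAM Journal on Applied Mathematics}, 1971.

\bibitem[Barthe(1998)]{barthe} F.~Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Inventiones Mathematicae}, 1998.

\bibitem[Bonawitz et~al.(2017)]{bonawitz} K.~Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. In \emph{CCS}, 2017.

\bibitem[Boufounos et~al.(2011)]{boufounos} P.~Boufounos, G.~Kutyniok, and H.~Rauhut. Sparse recovery from combined fusion frame measurements. \emph{IEEE Transactions on Information Theory}, 2011.

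\bibitem[Cand\`es and Tao(2006)]{candes} E.~J. Cand\`es and T.~Tao. Near-optimal signal recovery from random projections: Universal encoding strategies? \emph{IEEE Transactions on Information Theory}, 2006.

\bibitem[Dimitrov et~al.(2024)]{spear} D.~I. Dimitrov, M.~Baader, M.~N. M\"uller, and M.~Vechev. SPEAR: Exact gradient inversion of batches in federated learning. In \emph{NeurIPS}, 2024.

\bibitem[Domanov and De~Lathauwer(2020)]{domanov} I.~Domanov and L.~De~Lathauwer. On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms. \emph{SIAM Journal on Matrix Analysis and Applications}, 2020. arXiv:1808.02423.

\bibitem[Dvir and Hu(2016)]{dvir} Z.~Dvir and G.~Hu. Sylvester--Gallai for arrangements of subspaces. \emph{Discrete \& Computational Geometry}, 2016.

\bibitem[Forster(2002)]{forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences}, 2002.

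\bibitem[Foucart and Rauhut(2013)]{foucart} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem[Gross(2011)]{gross} D.~Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Transactions on Information Theory}, 2011.

\bibitem[Hardt and Moitra(2013)]{hardt} M.~Hardt and A.~Moitra. Algorithms and hardness for robust subspace recovery. In \emph{COLT}, 2013.

\bibitem[Kothari et~al.(2024)]{kmw} P.~K. Kothari, A.~Moitra, and A.~S. Wein. Overcomplete tensor decomposition via Koszul--Young flattenings. arXiv preprint, 2024.

\bibitem[Lam et~al.(2021)]{lam} M.~Lam, G.-Y. Wei, D.~Brooks, V.~J. Reddi, and M.~Mitzenmacher. Gradient disaggregation: Breaking privacy in federated learning by reconstructing the user participant matrix. In \emph{ICML}, 2021.

\bibitem[Lee et~al.(2026)]{lee} I.~Lee, T.~Jin, and B.~Aragam. Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796, 2026.

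\bibitem[Ma et~al.(2016)]{mss} T.~Ma, J.~Shi, and D.~Steurer. Polynomial-time tensor decompositions with sum-of-squares. In \emph{FOCS}, 2016.

\bibitem[McCoy and Tropp(2013)]{mccoy} M.~B. McCoy and J.~A. Tropp. The achievable performance of convex demixing. arXiv preprint, 2013.

\bibitem[Pasquini et~al.(2022)]{pasquini} D.~Pasquini, D.~Francati, and G.~Ateniese. Eluding secure aggregation in federated learning via model inconsistency. In \emph{CCS}, 2022.

\bibitem[So et~al.(2023)]{so} J.~So, R.~E. Ali, B.~G\"uler, J.~Jiao, and A.~S. Avestimehr. Securing secure aggregation: Mitigating multi-round privacy leakage in federated learning. In \emph{AAAI}, 2023.

\bibitem[S{\o}rensen and De~Lathauwer(2015)]{sorensen} M.~S{\o}rensen and L.~De~Lathauwer. New uniqueness conditions for the canonical polyadic decomposition of third-order tensors. \emph{SIAM Journal on Matrix Analysis and Applications}, 2015.

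\bibitem[Strohmer and Wei(2019)]{strohmer} T.~Strohmer and K.~Wei. Painless breakups: Efficient demixing of low rank matrices. \emph{Journal of Fourier Analysis and Applications}, 2019.

\bibitem[Sun et~al.(2014)]{sun} Y.~Sun, P.~Babu, and D.~P. Palomar. Regularized Tyler's scatter estimator: Existence, uniqueness, and algorithms. \emph{IEEE Transactions on Signal Processing}, 2014.

\bibitem[Tropp(2012)]{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 2012.

\bibitem[Tyler(1987)]{tyler} D.~E. Tyler. A distribution-free M-estimator of multivariate scatter. \emph{Annals of Statistics}, 1987.

\end{thebibliography}

\end{document}
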